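# Recovery Against Churn: Minimax Regret of Bidding with Dynamic Values under Arbitrary Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a bidder in repeated second-price auctions whose value is a concave function $k$ of the time since its last win, and who observes only the total value of each episode. Heymann and Sakhi obtained regret $\widetilde O(\log N)$ and $\widetilde O(N^{1/3})$ in this model for regular price distributions. We determine what is achievable when the price distribution is arbitrary. Around every nonconstant curve $k$, the minimax regret is $\widetilde\Theta(1/\varepsilon_N)$, where $N\varepsilon_N^2Q_k(\varepsilon_N)\asymp1$ and $Q_k$ is the Lévy concentration function of $k$ evaluated at the episode length. If the value recovers exponentially at rate $\theta$ and episodes end at rate $\gamma$, the regret is $\widetilde\Theta(N^{1/3})$ for $\theta\le\gamma$ and $\widetilde\Theta(N^{\theta/(2\theta+\gamma)})$ for $\theta>\gamma$. If the curve is known, it is polylogarithmic for $\theta\le\gamma$ and $\widetilde\Theta(N^{(1-\gamma/\theta)/2})$ for $\theta>\gamma$. The upper bounds need no smoothness and no lower bound on the probability of winning.

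## 1 Introduction

### 1.1 Dynamic values and irregular competition

An advertiser who has just reached a user gains little from reaching that user again at once. Heymann, Gilotte and Chan-Renous [1] model this by a value $k(\tau)$ that recovers with the *age* $\tau$, the time since the last win. Heymann and Sakhi [2] study the learning problem, in which $k$ and the distribution $q$ of the price to beat are unknown. Over $N$ episodes they obtain regret $\widetilde O(\log N)$ for piecewise linear primitives and $\widetilde O(N^{1/3})$ for smooth ones.

Both guarantees use an upper bound on the density of $q$, which makes the loss quadratic in the bidding error. Both also use the coverage condition $q(b)>\alpha b$. A reserve price can violate both conditions, and a rival who always bids the same amount violates the first. With a static unknown value, no exponent below $1/2$ is possible against arbitrary competition [3]. We ask how much of [2] can be kept.

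The answer depends on the dynamics. An auction is hard to decide when its price is within some small $\varepsilon$ of the optimal bid. The optimal bid rises with the age, so it moves quickly past any price that is not close to its limit. Suppose that $k$ recovers exponentially at rate $\theta$. The bid then comes within $\varepsilon$ of its limit at an age of about $\theta^{-1}\log(1/\varepsilon)$. If users leave at the churn rate $\gamma$, an episode lasts that long with probability $\varepsilon^{\gamma/\theta}$. Hard auctions therefore have frequency at most of order $\varepsilon+\varepsilon^{\gamma/\theta}$, whatever the competition does.

### 1.2 Contributions

Our main result (Theorem 5.2) gives the minimax regret around every nonconstant concave curve, up to a factor $\log^4N$. Theorem 5.3 treats a known curve, under a mild condition on its tail. For the usual shapes of recovery, the two theorems give the following rates against arbitrary competition, up to logarithmic factors.

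| Recovery | Curve unknown | Curve known |
|---|---|---|
| polynomial, or exponential with $\theta\le\gamma$ | $N^{1/3}$ | $1$ |
| exponential with $\theta>\gamma$ | $N^{\theta/(2\theta+\gamma)}$ | $N^{(1-\gamma/\theta)/2}$ |
| complete at a finite age | $N^{1/2}$ | $N^{1/2}$ |

Slow recovery thus makes an unknown value *easier* to bid on than a static one. Fast recovery forces polynomial regret even with a known curve, whereas a static bidder who knows its value has no regret. The piecewise linear curves of [2] lie in the last row. The experiment of [2], with $\theta=\gamma=0.1$, lies exactly at the transition.

One algorithm attains all these rates without knowing $\theta$. It also has regret $\widetilde O(N^{1/3})$ for every concave $k$ whenever $q$ has a bounded density. This recovers the rate of [2] without smoothness or coverage.

The main difficulty is that the optimal bid involves continuation values. These must be learned at a parametric rate, although $k$ cannot be learned pointwise at that rate. Moreover, high bids are needed to observe values and prices, but they reset the age and so hide the later part of the curve. We resolve this with a policy that bids the lowest plausible amount up to a random age and the highest plausible amount afterwards.

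## 2 Related Work

The closest work is [2], whose model and feedback we use. Its only lower bound is logarithmic and comes from constant curves. The formula for the optimal bid is due to [1], where the bid is also shown to increase strictly wherever a concave $k$ does. Lemma 3.1 makes this quantitative. Lemma 4.1 is related to the linearization used in [1] to analyze the solver.

For static values, Weed, Perchet and Rigollet [3] relate the regret to a margin condition on $q$, with exponent $(1-\alpha)/2$ for a margin parameter $\alpha<1$; see also [4]. Our known-curve exponent has the same form, with $\alpha=\gamma/\theta$ supplied by the dynamics. Margin conditions also govern bandits with covariates, where $N^{1/3}$ arises for Lipschitz rewards in dimension one with margin parameter one [5]. The covariates there are exogenous, whereas the age is controlled by the bidder.

Fikioris et al. [6] obtain $\widetilde O(\sqrt T)$ regret over $T$ auctions for a budgeted bidder with a known concave reward of the age and fully observed prices. Square-root rates are also known for incrementality bidding with mixed rewards [7] and for learning marginal values in second-price auctions [8]. Patard et al. [9] give a simulation environment for dynamic values. To our knowledge, no earlier bound ties the regret exponent to the speed of recovery.

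We borrow two general techniques. Testing residuals on all intervals comes from shape-restricted inference [10]. Exploring with a mixture that covers all surviving policies comes from policy elimination [11].

## 3 Setting

### 3.1 Model

Let $\mathcal K$ be the set of continuous, concave, nondecreasing functions $k:[0,\infty)\to[0,1]$. A *model* is a pair $(k,q)$, where $k\in\mathcal K$ and $q$ is any distribution function on $[0,\infty)$.

An episode starts at age $0$ and has length $L\sim\mathrm{Exp}(\gamma)$. Auctions arrive as an independent Poisson process of rate $\mu$, and each has an independent price $P\sim q$. A bid $b\in[0,1]$ at age $\tau$ wins if $b\ge P$. The bidder then pays $P$ and earns $k(\tau)+\xi$, and the age returns to $0$. The noises $\xi$ are i.i.d., centered, 1-sub-Gaussian and independent of everything else. In minimax statements they are standard Gaussian.

The bidder sees the auction times, its wins and the prices it pays. At the end of an episode it sees the sum of its earnings. As in [2], $\mu$ and $\gamma$ are known. We write $\operatorname{Regret}(N)$ for the optimal expected payoff over $N$ episodes minus the expected payoff of the algorithm.

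Throughout, $N\ge3$ and
$$\ell=\log N,\qquad \kappa=\frac{\gamma}{\gamma+\mu}.$$
Positive constants $c,C$ depend only on $\mu$ and $\gamma$, and $c_k,C_k$ may also depend on $k$. They may change from line to line.

### 3.2 Preliminaries on the optimal bid

Let $V$ be the Bellman value as a function of the age.

**Lemma 3.1.** *The bid $\pi^\star=\pi_{k,q}:=k+V(0)-V$ is optimal. For $s\le t$,*
$$\kappa\,\big(k(t)-k(s)\big)\le\pi^\star(t)-\pi^\star(s)\le k(t)-k(s).$$
*In particular, $\pi^\star$ is continuous and nondecreasing, and $k(0)\le\pi^\star\le k$.*

An auction at age $\tau$ is a *mistake* if its outcome differs from the outcome of bidding $\pi^\star(\tau)$. The *cost* of the mistake is $|\pi^\star(\tau)-P|$.

**Lemma 3.2.** *The regret of any algorithm is the expected total cost of its mistakes. Moreover, in any episode and for any $\phi\ge0$,*
$$\mathbb E\sum_{\rm auctions}\phi(\tau,P)\le\frac\mu\kappa\iint e^{-\gamma t}\phi(t,p)\,dt\,dq(p).\tag{1}$$
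*If the bid at each age $t$ is at least $\underline\pi(t)$, then $e^{-\gamma t}$ may be replaced by $\exp\big(-\gamma t-\mu\int_0^tq(\underline\pi(s))\,ds\big)$.*

**Proof:** See Appendix B for both lemmas.

## 4 Learning tools

### 4.1 Concentration functions and notation

The Lévy concentration functions of $k(L)$ and of the price are
$$Q_k(\varepsilon)=\sup_x\mathbb P\big(x\le k(L)\le x+\varepsilon\big),\qquad Q_q(\varepsilon)=\sup_x\mathbb P(x\le P\le x+\varepsilon).$$
Covering an interval by shorter ones gives, for either function,
$$Q(r\varepsilon)\le\lceil r\rceil\,Q(\varepsilon),\qquad\text{and hence}\qquad Q_k(\varepsilon)\ge\varepsilon/2\quad(\varepsilon\le1).\tag{2}$$
Define the critical scale
$$\varepsilon_N(k)=\sup\{\varepsilon:\ N\varepsilon^2Q_k(\varepsilon)\le1\}.$$
By (2),
$$N^{-1/2}\le\varepsilon_N\le(2/N)^{1/3},\qquad \tfrac18\le N\varepsilon_N^2Q_k(\varepsilon_N)\le8.\tag{3}$$

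To describe an unknown curve with the same general shape as $k$, we use the class
$$\mathcal K(k)=\{\tilde k\in\mathcal K:\ \tilde k(0)=k(0),\ \ \tfrac12k'\le\tilde k'\le k'\text{ a.e.}\}.$$
For a known curve we use the smoothed slope
$$\Gamma(t)=\int_{[0,\infty)}e^{-\gamma|t-r|/2}\,dk(r),$$
where $dk$ includes an atom of mass $k(0)$ at $0$. We call $k$ *regular* if $\Gamma(t)^2\le C_k\big(e^{-\gamma t}+k'(t)\big)$ for almost all $t$. All curves in the table are regular (Section 5.4).

### 4.2 A perturbation identity

The upper and lower bounds both rely on an exact comparison of optimal bids.

**Lemma 4.1.** *Let $(k,q)$ and $(\tilde k,\tilde q)$ have optimal bids $\pi$ and $\tilde\pi$. Put $h=\tilde k-k$ and*
$$g(s)=\int_0^{\tilde\pi(s)}(\tilde q-q)(u)\,du,\qquad a(s)=\int_0^1q\big((1-x)\pi(s)+x\tilde\pi(s)\big)\,dx,$$
$$G(t,s)=e^{-\int_t^s(\gamma+\mu a)},\qquad w(t)=\gamma\int_t^\infty G(t,s)\,ds,\qquad B(t)=\mu\int_t^\infty G(t,s)\,(g+ah)(s)\,ds.$$
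*Then $a$ is nondecreasing, $\kappa\le w\le1$, $\mu\int_t^\infty G(t,s)a(s)\,ds=1-w(t)$, and*
$$\tilde\pi(t)-\pi(t)=h(t)-B(t)+\frac{w(t)}{w(0)}B(0).\tag{4}$$

**Proof:** See Appendix B.

### 4.3 Tests for $k$ and $q$

Let $\mathcal M$ be a set of candidate models. Let $\underline\pi$ and $\overline\pi$ be the pointwise infimum and supremum of their optimal bids. Both envelopes are nondecreasing. Put $T=\lceil\ell/\gamma\rceil$.

A *phase* consists of $n\le N$ episodes. In each episode the bidder draws $\sigma$ uniformly from $\{0,\dots,T\}$ and bids, at age $t$,
$$\pi_\sigma(t)=\begin{cases}\underline\pi(t),&t<\sigma,\\ \overline\pi(t),&t\ge\sigma.\end{cases}$$

**Value samples.** If the first win of an episode is also its last auction, the aggregated feedback is a single noisy value $y_i$ at a known age $t_i$. Let $m(I)$ be the number of these ages in $I$. A curve $\tilde k$ *passes* if
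$$\Big|\sum_{t_i\in I}\big(y_i-\tilde k(t_i)\big)\Big|\le3\sqrt{\ell\,m(I)}\quad\text{for every interval }I.\tag{5}$$

**Price samples.** If nothing is won before time $\sigma$, we record the first auction after time $\sigma$, when there is one. Let $b_i$ be its bid and $P_i$ its price, and put $M(u)=\#\{i:b_i\ge u\}$. The indicator $\mathbf 1\{P_i\le u\}$ is observed whenever $b_i\ge u$. A distribution $\tilde q$ *passes* if
$$\Big|\sum_{b_i\ge u}\big(\mathbf 1\{P_i\le u\}-\tilde q(u)\big)\Big|\le3\sqrt{\ell\,M(u)}\quad\text{for every }u\in[0,1].\tag{6}$$

For the analysis, let $(k,q)$ be the true model. Write $D(I)=\mathbb E\,m(I)=\int_I\nu$, so that $\nu$ is the intensity of the value samples. Put
$$S(t)=\exp\Big(-\gamma t-\mu\int_0^tq(\underline\pi(s))\,ds\Big),\qquad\eta(t)=\frac{\ell}{\sqrt{nS(t)}}.$$

**Proposition 4.2.** *Suppose that $(k,q)\in\mathcal M$. With probability at least $1-CN^{-2}$, the true model passes both tests, and every $(\tilde k,\tilde q)\in\mathcal M$ that passes both tests satisfies the following, where $h=\tilde k-k$ and $\tilde\pi=\pi_{\tilde k,\tilde q}$.*

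1. *For every interval $I$, $\big|\int_Ih\nu\big|\le C\sqrt{\ell D(I)}$.*
2. *For every $t$, $|\tilde\pi(t)-\pi^\star(t)-h(t)|\le C\eta(t)$.*
3. *If $\tilde k=k$, then $|\tilde\pi(t)-\pi^\star(t)|\le C\eta(t)\Gamma(t)$ for every $t$.*

**Proof:** See Appendix C.

**Remark 4.3.** The quantity in item 2 is the error in $V(0)-V(t)$. It is parametric in $nS(t)$, the expected number of episodes in which the lowest plausible bids would reach age $t$ without a win. No lower bound on $q$ enters.

## 5 Learning algorithm and lower bounds

### 5.1 Elimination algorithm

**Algorithm 1.** Start with the set $\mathcal M$ of all models. For $n=1,2,4,\dots$, until $N$ episodes have been played:

1. Play a phase of $n$ episodes with the envelopes of $\mathcal M$.
2. Remove the models that fail (5) or (6), unless this would empty $\mathcal M$.

The models form a standard Borel space and the tests are Borel, so the envelopes are universally measurable in the data and the age.

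**Theorem 5.1 (Upper bound).** *For every model $(k,q)$ and every $\varepsilon\in(0,1]$, Algorithm 1 satisfies*
$$\operatorname{Regret}(N)\le C\Big(N\varepsilon\min\{Q_k(\varepsilon),Q_q(\varepsilon)\}+\frac{\log^4N}{\varepsilon}\Big).$$

**Proof:** See Appendix D.

The regret is therefore always $\widetilde O(\sqrt N)$. It is $\widetilde O(N^{1/3})$ as soon as *either* $P$ or $k(L)$ has a bounded density.

### 5.2 Lower bound for every curve

**Theorem 5.2 (Unknown curve).** *For every nonconstant $k\in\mathcal K$ and all sufficiently large $N$,*
$$\frac{c}{\varepsilon_N(k)}\ \le\ \inf_{\rm algorithms}\ \sup_{\tilde k\in\mathcal K(k),\ q}\operatorname{Regret}(N)\ \le\ \frac{C\log^4N}{\varepsilon_N(k)}.$$
*The lower bound holds even if $q$ is a known uniform distribution on a subinterval of $[0,1]$, and every price and the noisy value of every win are revealed.*

**Proof:** Every $\tilde k\in\mathcal K(k)$ has $Q_{\tilde k}(\varepsilon)\le Q_k(2\varepsilon)\le2Q_k(\varepsilon)$. The upper bound thus follows from Theorem 5.1 and (3). For the lower bound, see Appendix E.2.

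### 5.3 Known curve

When $k$ is known, we start Algorithm 1 from the set of models whose curve is $k$.

**Theorem 5.3 (Known curve).** *For every nonconstant regular $k\in\mathcal K$ and all sufficiently large $N$,*
$$\frac{c_k}{\log N}\,\sqrt N\,Q_k(N^{-1/2})\ \le\ \inf_{\rm algorithms}\ \sup_q\operatorname{Regret}(N)\ \le\ C_k\log^4N\,\sqrt N\,Q_k(N^{-1/2}).$$
*The lower bound does not need regularity. It holds for continuous piecewise linear $q$ with known breakpoints, even if every price is revealed.*

**Proof:** See Appendices D.3 and E.3.

### 5.4 The transition at $\theta=\gamma$

**Corollary 5.4.** *The rates in the table of Section 1.2 hold for nonconstant $k\in\mathcal K$, with the unknown curve ranging over $\mathcal K(k)$. Here exponential recovery means $k'(t)\asymp e^{-\theta t}$, and polynomial recovery means $k'(t)\asymp(1+t)^{-\beta}$ with $\beta>1$.*

**Proof.** In the exponential case, $k(L)$ is a bi-Lipschitz image of $e^{-\theta L}$, whose distribution function is $x^{\gamma/\theta}$ on $[0,1]$. Hence $Q_k(\varepsilon)\asymp\varepsilon^\rho$ with $\rho=\min\{1,\gamma/\theta\}$. Also $\Gamma(t)\le C_k\big((1+t)e^{-\theta t}+e^{-\gamma t/2}\big)$, so $k$ is regular.

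In the polynomial case, the density of $k(L)$ at $k(t)$ is $\gamma e^{-\gamma t}/k'(t)$, which is bounded, so $\rho=1$. Regularity follows from $\Gamma^2\le\Gamma\le C_kk'$.

If $k$ is constant after a finite age, then $k(L)$ has an atom, so $\rho=0$. Regularity follows from $\Gamma(t)\le C_ke^{-\gamma t/2}$.

In all cases $1/\varepsilon_N\asymp N^{1/(2+\rho)}$ and $\sqrt NQ_k(N^{-1/2})\asymp N^{(1-\rho)/2}$. ∎

## 6 Limitations and Future Work

Our hard price distributions become more concentrated as $N$ grows. They are consistent with [2], whose constants depend on a density bound, and they do not address the optimal rate when both primitives are smooth with fixed constants. We have not optimized the logarithms or the dependence on $\mu$ and $\gamma$, and we have no matching upper bound for a known irregular curve. Algorithm 1 is randomized and optimizes over an infinite set of models. It remains to find a computationally efficient algorithm with the same rates.

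## Appendix Outline

- A. Auxiliary lemmata
- B. Proofs on the optimal bid
- C. Accuracy of the surviving models
- D. Analysis of the algorithm
- E. Analysis of the lower bounds

## A Auxiliary lemmata

We use the DKW inequality [12]: the empirical distribution function of $M$ i.i.d. samples from any $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2Mx^2}$. We also need two standard facts.

**Lemma A.1.** *Let $Z(I)$ count how many of $n\le N$ i.i.d. real variables fall in $I$. With probability at least $1-CN^{-2}$, every interval $I$ satisfies*
$$|Z(I)-\mathbb EZ(I)|\le C\big(\sqrt{\ell\,\mathbb EZ(I)}+\ell\big).$$

**Proof.** The preimage of an interval under a quantile function is an interval, so we may assume the variables are uniform on $[0,1]$. Apply Bernstein's inequality and a union bound to the intervals with endpoints in $\{0,1/n,\dots,1\}$. Any other interval lies between two of these, the inner one possibly empty, whose expected counts differ by at most $2$. ∎

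**Lemma A.2.** *If $\phi\ge0$ is bounded and monotone on an interval $J$ and $\psi$ is integrable, then*
$$\Big|\int_J\phi\psi\Big|\le\sup_J\phi\cdot\sup_{J'}\Big|\int_{J'}\psi\Big|,$$
*where $J'$ ranges over the subintervals of $J$.*

**Proof.** Write $\phi=\int_0^{\sup\phi}\mathbf 1\{\phi>z\}\,dz$. Each set $\{\phi>z\}$ is an interval. ∎

## B Proofs on the optimal bid

**Proof of Lemmas 3.1 and 3.2.** On bounded continuous functions, define
$$(\mathcal TV)(t)=\int_0^\infty\mu e^{-(\gamma+\mu)r}\,\mathbb E\max\{V(t+r),\ k(t+r)-P+V(0)\}\,dr.$$
This is a contraction with factor $1-\kappa$. Let $V$ be its fixed point.

Consider the nonempty closed set of functions $W$ with
$$0\le W(t)-W(s)\le(1-\kappa)\big(k(t)-k(s)\big)\qquad(s\le t).$$
For such a $W$, each argument of the maximum increases between $s+r$ and $t+r$ by an amount in $[0,k(t+r)-k(s+r)]$. By concavity, this amount is at most $k(t)-k(s)$. Thus $\mathcal T$ preserves the set, and $V$ belongs to it. This gives the inequalities of Lemma 3.1.

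Now consider one episode of any algorithm. Let $\tau_i$ be the age at auction $i$, and $x_i$ the age just after it, with $x_0=0$. Condition on the history through auction $i-1$. The fixed-point equation says that $V(x_{i-1})$ is the conditional expectation of
$$\mathbf 1\{\text{auction }i\text{ occurs}\}\max\{V(\tau_i),\ k(\tau_i)-P_i+V(0)\}.$$
This maximum is the sum of three terms: the noiseless payoff of auction $i$, the value $V(x_i)$, and the cost of the mistake at auction $i$, if any. The expected number of auctions is $\mu/\gamma<\infty$, so we may sum over $i$ and telescope. We find that $V(0)$ is the expected payoff plus the expected cost of the mistakes. The same argument applies from any initial age. Hence $\pi^\star$ is optimal, $V$ is the Bellman value, and the regret identity holds.

For (1), split the episode into cycles at the wins. The expected number of cycles is at most $1+\mu/\gamma=1/\kappa$. Given that a cycle starts, it reaches age $t$ with probability at most $e^{-\gamma t}$. If the bids are at least $\underline\pi$, this probability is at most $\exp(-\gamma t-\mu\int_0^tq(\underline\pi))$. While the cycle lasts, auctions arrive with intensity $\mu\,dt\,dq(p)$. ∎

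**Proof of Lemma 4.1.** Both bids are nondecreasing, so $a$ is too. The claims on $w$ follow from $0\le a\le1$ and $\int_t^\infty G(t,s)(\gamma+\mu a(s))\,ds=1$.

Let $f(b)=\mathbb E(b-P)_+=\int_0^bq$, and define $\tilde f$ likewise. Differentiating $V=\mathcal TV$ gives $V'=\gamma V-\mu f(\pi)$. Put $\Delta=\tilde V-V$. We have
$$\tilde f(\tilde\pi)-f(\pi)=g+a(\tilde\pi-\pi),\qquad \tilde\pi-\pi=h+\Delta(0)-\Delta.$$
Therefore
$$\Delta'=(\gamma+\mu a)\Delta-\mu\big(g+ah+a\Delta(0)\big).$$
Since $\Delta$ is bounded, $\Delta(t)=B(t)+(1-w(t))\Delta(0)$. At $t=0$ this gives $\Delta(0)=B(0)/w(0)$, and (4) follows. ∎

## C Accuracy of the surviving models

We prove Proposition 4.2. Given $\mathcal M$, the episodes of the phase are i.i.d. We repeatedly use
$$e^{-(\gamma+\mu)(s-t)}\le\frac{S(s)}{S(t)}\le e^{-\gamma(s-t)}\quad(s\ge t),\qquad\qquad\eta(t)\ge1\quad(t\ge T).\tag{7}$$

### C.1 The sampling design

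Let $S_\sigma(t)=\exp(-\gamma t-\mu\int_0^tq(\pi_\sigma))$. After the first win, the episode ends before the next auction with probability $\kappa$. Hence
$$\nu(t)=\frac{n\kappa\mu}{T+1}\sum_{\sigma=0}^TS_\sigma(t)\,q(\pi_\sigma(t)).$$
Both $e^{(\gamma+\mu)t}S_\sigma(t)$ and $q(\pi_\sigma(t))$ are nondecreasing. The term $\sigma=\lfloor t\rfloor$ has $S_\sigma(t)\ge e^{-\mu}S(t)$. Thus
$$e^{(\gamma+\mu)t}\nu(t)\text{ is nondecreasing},\qquad\nu(t)\ge c\,\frac n\ell\,S(t)\,q(\overline\pi(t))\quad(t<T+1).\tag{8}$$

Let $t\le T$. An episode with $\sigma=\lceil t\rceil$ yields a price sample with probability $(1-\kappa)S(\lceil t\rceil)$, and the bid of that sample is at least $\overline\pi(t)$. Hence
$$\mathbb EM(u)\ge c\,\frac n\ell\,S(t)=\frac{c\,\ell}{\eta(t)^2}\qquad\text{for }u\le\overline\pi(t).\tag{9}$$

### C.2 The good event and item 1

Condition on the ages of the value samples. Intervals select at most $n^2$ nonempty sets of samples. By the sub-Gaussian tail bound, $k$ fails (5) with probability at most $2n^2N^{-9/2}$.

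Next, condition only on which episodes yield price samples and on their bids. Each sampled auction is selected before its price is drawn, so the sampled prices are i.i.d. with law $q$. There are at most $n$ nonempty sets $\{i:b_i\ge u\}$. Applying DKW to each, $q$ fails (6) with probability at most $2nN^{-18}$.

We work on the event that both tests are passed and that Lemma A.1 holds for the ages $t_i$ and for the bids $b_i$, with missing samples placed at $-1$. Fix a model $(\tilde k,\tilde q)\in\mathcal M$ that passes.

Subtracting (6) for the two models gives $M(u)\,|\tilde q(u)-q(u)|\le6\sqrt{\ell M(u)}$. If $\eta(t)$ is below a small constant, then $t<T$, and (9) and Lemma A.1 give $M(u)\ge c\ell/\eta(t)^2$ for $u\le\overline\pi(t)$. Consequently
$$|\tilde q(u)-q(u)|\le C\eta(t)\qquad\text{for all }t\text{ and }u\le\overline\pi(t),\tag{10}$$
since the bound is trivial for larger $\eta(t)$.

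Similarly, (5) gives $|\sum_{t_i\in I}h(t_i)|\le6\sqrt{\ell m(I)}$. For $\phi\in\{k,\tilde k\}$ the sets $I\cap\{\phi>z\}$ are intervals, so
$$\Big|\sum_{t_i\in I}\phi(t_i)-\int_I\phi\nu\Big|\le\int_0^1\big|(m-D)(I\cap\{\phi>z\})\big|\,dz\le C\big(\sqrt{\ell D(I)}+\ell\big).$$
If $D(I)\ge\ell$, then $m(I)\le CD(I)$, and item 1 follows. Otherwise $|\int_Ih\nu|\le D(I)\le\sqrt{\ell D(I)}$.

### C.3 Item 2

We use the notation of Lemma 4.1, with $(k,q)$ the true model. Both optimal bids lie between the envelopes, so
$$q(\underline\pi)\le a\le q(\overline\pi),\qquad G(t,s)\le S(s)/S(t).\tag{11}$$

**Step 1: removing the sampling weight.** Let $J$ be an interval of length at most $1$ on which $\nu\ge\nu_0>0$. We claim that
$$\Big|\int_Jh\Big|\le C\sqrt{\ell/\nu_0}.\tag{12}$$
Put $E(s)=e^{(\gamma+\mu)(s-\inf J)}$, so that $1\le E\le C$ on $J$. By (8), $E\nu$ is nondecreasing. The sets
$$J_i=\{s\in J:\ 2^i\nu_0\le E(s)\nu(s)<2^{i+1}\nu_0\},\qquad i\ge0,$$
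are therefore intervals that partition $J$, and $D(J_i)\le2^{i+1}\nu_0$. Write $h=(E\nu)^{-1}\cdot E\cdot h\nu$. Two applications of Lemma A.2, followed by item 1, give
$$\Big|\int_{J_i}h\Big|\le\frac{C\sqrt{\ell\,2^{i+1}\nu_0}}{2^i\nu_0}.$$
Summing over $i$ proves (12).

**Step 2: inserting the winning probability.** We claim that every interval $J\subset[u,u+1)$ satisfies
$$\Big|\int_Jah\Big|\le C\eta(u).\tag{13}$$
For $u\ge T$ this follows from (7). Let $u<T$ and $z\in(0,1)$. The set $J\cap\{a>z\}$ is an interval. By (7), (8) and (11), we have $\nu\ge cz\ell/\eta(u)^2$ on it. So (12) gives
$$\Big|\int_Jah\Big|\le\int_0^1\Big|\int_{J\cap\{a>z\}}h\Big|\,dz\le C\eta(u)\int_0^1\frac{dz}{\sqrt z},$$
which proves (13).

**Step 3: summing over ages.** By (10), $|g(s)|\le C\eta(s)$. By (7) and (11),
$$G(t,s)\,\eta(s)\le\eta(t)\sqrt{S(s)/S(t)}\le\eta(t)\,e^{-\gamma(s-t)/2}.$$
Apply Lemma A.2, with $\phi=G(t,\cdot)$, and (13) on each interval $[t+i,t+i+1)$. This gives
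$$|B(t)|\le C\int_t^\infty G(t,s)\eta(s)\,ds+C\sum_{i\ge0}G(t,t+i)\,\eta(t+i)\le C\eta(t).$$
Since $\eta(0)\le\eta(t)$ and $w(t)/w(0)\le1/\kappa$, item 2 follows from (4).

### C.4 Item 3

Now $h=0$. By Lemma 3.1, $\tilde\pi(0)=k(0)$ and $d\tilde\pi\le dk$. Substituting $u=\tilde\pi(r)$ in the definition of $g$ and using (10), we get
$$|g(s)|\le C\int_{[0,s]}\eta(r)\,dk(r).$$
Fubini's theorem, (7) and (11) then give
$$|B(t)|\le C\int_{[0,\infty)}\eta(r)\,\frac{S(\max\{t,r\})}{S(t)}\,dk(r).$$
Whether $r\le t$ or $r>t$, the integrand is at most $\eta(t)e^{-\gamma|t-r|/2}$. Hence $|B(t)|\le C\eta(t)\Gamma(t)$. Finally,
$$\eta(0)\Gamma(0)\le\eta(t)\,e^{-\gamma t/2}\,\Gamma(0)\le\eta(t)\Gamma(t),$$
and (4) gives item 3. ∎

## D Analysis of the algorithm

### D.1 Reduction to intervals of ages

There are at most $C\ell$ phases, and an episode has regret at most $\mu/\gamma$. The first episode, together with all episodes after a failure of Proposition 4.2, therefore contributes at most $C$ in expectation.

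Fix a completed phase of size $n$, and suppose that no failure has occurred up to its end. The symbols $S,\eta,\nu,D$ refer to this phase. The new envelopes satisfy
$$\underline\pi\le\underline\pi^{\rm new}\le\pi^\star\le\overline\pi^{\rm new}\le\overline\pi.$$
In the next phase, a mistake at price $p$ can occur only at an age in the interval
$$A_p=\{t:\ \underline\pi^{\rm new}(t)\le p\le\overline\pi^{\rm new}(t)\}.$$
By Lemma 3.2, each episode of the next phase has regret at most
$$C\int\!\!\int_{A_p}S(t)\,|\pi^\star(t)-p|\,dt\,dq(p).\tag{14}$$

Take $L$ and $P$ independent. By Lemma 3.1 and (2), the gaps $|\pi^\star(t)-p|\le\varepsilon$ contribute to (14) at most
$$C\varepsilon\,\mathbb P\big(|\pi^\star(L)-P|\le\varepsilon\big)\le C\varepsilon\min\{Q_k(\varepsilon),Q_q(\varepsilon)\}.\tag{15}$$
The larger gaps are covered by the intervals
$$A^\pm_{p,x}=\{t\in A_p:\ x<\pm(p-\pi^\star(t))\le2x\},\qquad x=2^i\varepsilon\le1,\quad i\ge0.$$
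By Lemma 3.1, $k$ varies by at most $x/\kappa$ on each of them.

### D.2 Proof of Theorem 5.1

For $q(p)>0$ we claim that
$$\int_{A^\pm_{p,x}}S\le\frac{C\ell^2}{n\,q(p)\,x^2}.\tag{16}$$

Let $C_1\ge1$ be the constant in item 2 of Proposition 4.2. The ages with $C_1\eta(t)\ge x/4$ form a half-line that contains $[T,\infty)$. On this half-line $S\le C\ell^2/(nx^2)$. By (7), the integral of $S$ over it is also at most $C\ell^2/(nx^2)$.

Split the rest of $A^\pm_{p,x}$ into at most $\lceil4/\kappa\rceil$ intervals, on each of which $k$ varies by at most $x/4$. Let $[s,t]$ be any compact subinterval of one piece.

- For the sign $+$, we have $\overline\pi^{\rm new}(s)>\pi^\star(s)+x$. Some surviving model thus has $\tilde\pi(s)>\pi^\star(s)+x$, and item 2 gives $h(s)\ge3x/4$. Since $\tilde k$ is nondecreasing, $h\ge x/2$ on $[s,t]$.
- For the sign $-$, some surviving model has $\tilde\pi(t)<\pi^\star(t)-x$. Then $h(t)\le-3x/4$, and so $h\le-x/2$ on $[s,t]$.

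In both cases item 1 gives $D([s,t])\le C\ell/x^2$. On $A_p$ we have $\overline\pi\ge p$, so (8) gives $\nu\ge c(n/\ell)\,q(p)\,S$ on $[s,t]$. Letting $[s,t]$ exhaust each piece proves (16).

Multiply (16) by $2x$ and sum over $x$. With $z=\ell^2/(n\varepsilon)$, the gaps above $\varepsilon$ contribute at most $C\min\{1,z/q(p)\}$ to the inner integral of (14). Every distribution function satisfies $\mathbb P(q(P)\le u)\le u$, and $z\ge1/N$. Hence
$$\int\min\{1,z/q(p)\}\,dq(p)\le\int_0^1\min\{1,z/u\}\,du\le z(1+\ell).$$
The next phase has at most $2n$ episodes, so its large gaps cost at most $C\ell^3/\varepsilon$. Summing over the phases, and adding (15) for each episode, proves the theorem. ∎

### D.3 Upper bound in Theorem 5.3

Take $\varepsilon=N^{-1/2}$. On $A^\pm_{p,x}$, item 3 gives $x\le C\eta\Gamma$, that is, $S\le C\ell^2\Gamma^2/(nx^2)$. By regularity and (2),
$$\int_{A^\pm_{p,x}}\Gamma^2\le C_k\big(Q_k(x/\kappa)+x/\kappa\big)\le C_kQ_k(x)\le C_k\,\frac x\varepsilon\,Q_k(\varepsilon).$$
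Each scale $x$ therefore contributes at most $C_k\ell^2Q_k(\varepsilon)/(n\varepsilon)$ to (14). There are at most $C\ell$ scales and $C\ell$ phases. Together with (15), this gives
$$\operatorname{Regret}(N)\le C_k\big(N\varepsilon+\ell^4/\varepsilon\big)Q_k(\varepsilon)\le C_k\,\ell^4\sqrt N\,Q_k(N^{-1/2}).\qquad∎$$

## E Analysis of the lower bounds

We place the prices just above the optimal bid of one model, at ages where the bid changes little. We then build a second model, statistically close to the first, in which these prices should be accepted.

### E.1 A two-model argument

**Lemma E.1.** *For $k\in\mathcal K$ and $\varepsilon\le1$, there is an interval $I=[t_0,t_1]$ with $1\le t_0\le t_1\le t_0+1$ such that*
$$k(t_1)-k(t_0)\le\varepsilon,\qquad\mathbb P(L\in I)\ge cQ_k(\varepsilon),\qquad t_1\le C\log(2/\varepsilon).$$

**Proof.** Choose an interval of ages on which $k$ varies by at most $\varepsilon$ and which contains $L$ with probability at least $Q_k(\varepsilon)/2$. Keep at most its first unit of length, and shift the result to the right by $1$. At least a fraction $e^{-\gamma}(1-e^{-\gamma})$ of the probability remains. By concavity, the variation of $k$ does not increase. The last claim follows from $e^{-\gamma t_0}\ge\mathbb P(L\in I)\ge c\varepsilon$. ∎

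Fix an algorithm and two models with optimal bids $\pi_1,\pi_2$. Let $\mathbb P_1,\mathbb P_2$ be the laws of the full record. This consists of the algorithm's random seed, the episode lengths, all auction times and prices, and the noisy value of each win. The algorithm may use the whole past of this record. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/4$ whenever either Kullback–Leibler divergence is at most $1/8$.

**Lemma E.2.** *Let $I=[t_0,t_1]$ have length at most $1$, and suppose that*
$$\pi_2(t_1)\le p-\varepsilon,\qquad\pi_1(t_0)\ge p+2\varepsilon,\qquad\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/4.$$
*Suppose also that a price in model 1 lies in $[p,p+\varepsilon]$ with probability at least $1-\lambda\ge1/2$. Put $z=e^{-\lambda\mu t_1}\mathbb P(L\in I)$. If $Nz\ge C$, then the regret in one of the two models is at least $cN\varepsilon z$.*

**Proof.** Call an episode *critical* if it lasts beyond time $t_1$, has an auction at a time in $I$, and has all its prices up to time $t_1$ in $[p,p+\varepsilon]$. This event does not depend on the bids. By Poisson thinning, its probability $z_1$ in model 1 satisfies
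$$z_1\ge e^{-\gamma t_1}\,e^{-\lambda\mu t_1}\big(1-e^{-\mu|I|/2}\big)\ge cz.$$

In a critical episode, let $\tau$ be the first auction time in $I$. If the bidder wins at or before time $\tau$, its first win has age at most $t_1$. That win is a mistake of cost at least $\varepsilon$ for model 2. Otherwise the bidder loses at age $\tau\ge t_0$, which is a mistake of cost at least $\varepsilon$ for model 1.

Let $X_i$ be the total cost of the mistakes for model $i$, and let $Z$ be the number of critical episodes. We have shown that $X_1+X_2\ge\varepsilon Z$ on every record. Under $\mathbb P_1$ the variable $Z$ is binomial, so Chebyshev's inequality gives $\mathbb P_1(Z\ge Nz_1/2)\ge3/4$ once $Nz_1\ge16$. Therefore
$$\mathbb E_1X_1+\mathbb E_2X_2\ge\varepsilon\int Z\,\min\{d\mathbb P_1,d\mathbb P_2\}\ge\varepsilon\,\frac{Nz_1}{2}\Big(\frac34-\frac14\Big).$$
Lemma 3.2 concludes the proof. ∎

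**Placing the prices.** In both constructions, $I$ is given by Lemma E.1, and the price law has a uniform component on $[p,p+\varepsilon]$. The bid $\pi_2$ depends on $p$, and we need
$$\pi_2(t_0)=p-2\varepsilon.\tag{17}$$
Moving $p$ by $x$ changes $\mathbb E(b-P)_+$ by at most $|x|$. By (4), $\pi_2(t_0)$ is then continuous in $p$. It takes values in $[0,1]$, so the intermediate value theorem gives a solution $p\in[2\varepsilon,1+2\varepsilon]$.

The curve of model 2 will vary by at most $\varepsilon$ on $I$, so Lemma 3.1 gives $\pi_2(t_1)\le p-\varepsilon$. The conditions on the bids in Lemma E.2 thus reduce to
$$\pi_1(t_0)-\pi_2(t_0)\ge4\varepsilon.\tag{18}$$
Since $\pi_1\le1$, (17) and (18) also imply $[p,p+\varepsilon]\subset[0,1]$.

### E.2 Lower bound in Theorem 5.2

Let $\varepsilon=c_0\varepsilon_N(k)$, with $c_0\le1$ chosen below. Put $x_0=k(t_0)$ and $r=16\varepsilon/\kappa$, and define
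$$\phi_1(x)=x-\tfrac12(x-x_0)_+,\qquad\phi_2(x)=x-\tfrac14(x-x_0+r)_+-\tfrac14(x-x_0-r)_+.$$
Both functions are concave, with slopes in $[1/2,1]$. Set $k_i=\phi_i\circ k$.

Since $k$ is concave and nonconstant, $k(1)>k(0)$. For large $N$ we thus have $r\le k(1)-k(0)\le x_0-k(0)$. Then $k_i(0)=k(0)$ and $k_i\in\mathcal K(k)$. Both models use the uniform price law on $[p,p+\varepsilon]$, with $p$ given by (17).

**Separation.** The difference of the curves is
$$h(t)=k_1(t)-k_2(t)=\tfrac14\big(r-|k(t)-x_0|\big)_+.$$
It is nonnegative and attains its maximum $r/4$ at $t_0$. Apply Lemma 4.1 with $\pi=\pi_2$ and $\tilde\pi=\pi_1$. Here $g=0$, so $B(0)\ge0$ and $B(t_0)\le(1-w(t_0))\,r/4$. By (4),
$$\pi_1(t_0)-\pi_2(t_0)\ge w(t_0)\,r/4\ge4\varepsilon,$$
which is (18).

**Information.** The two models differ only in the means of the Gaussian values. By the chain rule, (1), (2) and (3),
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=\tfrac12\,\mathbb E_1\sum_{\rm wins}h(\tau)^2\le CNr^2Q_k(2r)\le CN\varepsilon^2Q_k(\varepsilon)\le Cc_0^2.$$
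Choose $c_0$, depending only on $\mu$ and $\gamma$, so that this is at most $1/8$.

**Conclusion.** Apply Lemma E.2 with $\lambda=0$. We have $Nz\ge cNQ_k(\varepsilon)\ge cN\varepsilon\to\infty$. By (2) and (3), one of the two models has regret at least
$$cN\varepsilon Q_k(\varepsilon)\ge cN\varepsilon_NQ_k(\varepsilon_N)\ge c/\varepsilon_N.\qquad∎$$

**Remark E.3.** In the first and last rows of the table, this lower bound also holds under the coverage condition $q(b)\ge b/2$ on $[0,1]$, with a constant $c_k$. Mix the price law equally with the uniform law on $[0,1]$, and take $\lambda=1/2$. In the first row use $I=[1,1+\varepsilon]$. In the last row use a fixed unit interval in $[1,\infty)$ on which $k$ is constant. In both cases $k$ varies by at most $\varepsilon$ on $I$ and $z\ge c_kQ_k(\varepsilon)$, so the proof is unchanged.

### E.3 Lower bound in Theorem 5.3

Both models now have the curve $k$, and they differ in the frequency of cheap auctions. Let
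$$\lambda=\frac1\ell,\qquad\varepsilon=\frac{c_0}{\sqrt{N\ell}},\qquad\delta=C_0\,\varepsilon,$$
where $C_0$ and then $c_0$ are chosen below. Write $U_J$ for the uniform distribution function on $J$. With $p$ given by (17), set
$$q_1=\lambda U_{[0,\varepsilon]}+(1-\lambda)U_{[p,p+\varepsilon]},\qquad q_2=q_1+\delta\big(U_{[0,\varepsilon]}-U_{[p,p+\varepsilon]}\big).$$
We take $N$ large enough that $\lambda+\delta\le1/2$.

**Separation.** Apply Lemma 4.1 with $\pi=\pi_1$ and $\tilde\pi=\pi_2$, so that $h=0$. Since $q_2\ge q_1$, the function $g$ is nondecreasing. Let $\bar g(t)$ be its average over $[t,\infty)$ with weight $G(0,s)\,ds$. Then $B(t)=(\mu/\gamma)\,w(t)\,\bar g(t)$, and (4) becomes
$$\pi_1(t_0)-\pi_2(t_0)=\frac\mu\gamma\,w(t_0)\big(\bar g(t_0)-\bar g(0)\big).$$
Since $\bar g(t_0)\ge g(t_0)\ge g(1)$,
$$\bar g(t_0)-\bar g(0)=\frac{\int_0^{t_0}G(0,s)\big(\bar g(t_0)-g(s)\big)\,ds}{\int_0^\infty G(0,s)\,ds}\ge c\int_0^1\big(g(1)-g(s)\big)\,ds.$$
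We have $q_2-q_1=\delta$ on $[\varepsilon,p]$, and $\pi_2(1)\le p$ by (17). For $s\le1$, Lemma 3.1 therefore gives
$$g(1)-g(s)\ge\delta\big(\pi_2(1)-\pi_2(s)-\varepsilon\big)\ge\delta\big(\kappa(k(1)-k(s))-\varepsilon\big).$$
The integral $\int_0^1(k(1)-k(s))\,ds$ is positive. Hence $\pi_1(t_0)-\pi_2(t_0)\ge c_k\delta$ for large $N$, with $c_k$ independent of $C_0$ and $c_0$. Taking $C_0=4/c_k$ gives (18).

**Information.** The two models differ only in their prices. One price contributes divergence at most $\delta^2/(\lambda(1-\lambda))$, and the expected number of prices is $N\mu/\gamma$. Thus
$$\mathrm{KL}(\mathbb P_2\|\mathbb P_1)\le CN\delta^2\ell=C\,C_0^2c_0^2.$$
Choose $c_0$ so that this is at most $1/8$.

**Conclusion.** For large $N$, Lemma E.1 gives $t_1\le C\ell$, so $e^{-\lambda\mu t_1}\ge c$. Hence $z\ge cQ_k(\varepsilon)$ and $Nz\to\infty$. By Lemma E.2 and (2), one of the two models has regret at least
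$$cN\varepsilon Q_k(\varepsilon)\ge\frac{c_k}{\ell}\,\sqrt N\,Q_k(N^{-1/2}).\qquad∎$$
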